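# Trading Passes for Dimensions in Random Projections for Linear Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ labeled points of norm at most $B$ that are separable with margin $B/\kappa$. A random projection lets one train a support vector machine in one pass while keeping about $\kappa^2$ numbers per point. We ask what can be done when memory is smaller but the data may be read again. We prove that $p\le\kappa^{2/3}$ passes and $\tilde O(\kappa^2/p^3)$ numbers per point, plus a workspace polynomial in $\kappa$ and $\log n$, give a nearly optimal margin. Conversely, for large $n$ and $p\le c\kappa^{2/3}$, every scheme that compresses the points one by one must extract $\Omega(\kappa^2\log n/p^3)$ bits per point over its $p$ passes. This holds for nonlinear, adaptively chosen encoders, even with $n^{0.9}$ bits of unrestricted side memory. Thus random projection is an essentially optimal encoder for any polylogarithmic number of passes, and further passes give polynomial savings.

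## 1. Introduction

A linear support vector machine (SVM) is trained on points $x_1,\dots,x_n\in\mathbb R^d$ with labels $y_i\in\{-1,+1\}$. For separable data it returns the hyperplane of largest margin. Its normal is $\sum_i\alpha_iy_ix_i$, where $\alpha$ solves

$$\max_{\alpha\ge0}\ \sum_i\alpha_i-\frac12\Big\|\sum_i\alpha_iy_ix_i\Big\|^2. \tag{1}$$

Let $B$ bound the norms of the points and let $\gamma^*$ be the largest margin.

Paul, Boutsidis, Magdon-Ismail and Drineas [2014] proved that, for data of rank $\rho$, an oblivious projection to $\tilde O(\rho)$ dimensions nearly preserves the margin and the radius. For data of any rank, $O((B/\gamma^*)^2\log n)$ dimensions preserve the margin up to a constant factor [Blum 2005]. One of the motives of Paul et al. was memory: their genetic data matrix was too large to load, but its projection was not.

This leaves two questions. Can some other encoding of the points be much shorter than a random projection? And what can be done when even the projected data do not fit? We answer both in terms of the number of times the data are read.

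### 1.1 Notation and SVM Basics

Hyperplanes pass through the origin; an offset can be modeled by a constant feature. Let $n\ge2$, and let $A$ have rows $a_i=y_ix_i/B$, so that $\|a_i\|\le1$. The margin of a normal $w$ is $B\min_i a_i^Tw/\|w\|$. The shortest vector $w^*$ with $Aw^*\ge\mathbf 1$ has norm $B/\gamma^*\ge1$. The algorithm is given $B$ and a number $\kappa\ge B/\gamma^*$.

Inequalities, products and exponentials of vectors are taken entrywise, and $\|\cdot\|$ is the Euclidean norm. We write

$$\mathrm{KL}(u\,\|\,u')=\sum_i\big(u_i\log(u_i/u_i')-u_i+u_i'\big).$$

The letters $c,C$ in bounds denote positive absolute constants. The notation $\tilde O$ hides powers of $\log(n\kappa)$.

### 1.2 Dimension Reduction

A *compressing algorithm* reads the labeled points $p$ times in a fixed order. Before pass $j$ it chooses, as an arbitrary function of its random bits and of everything recorded so far:

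- an *encoder* for each position $i$, which maps the labeled point in that position to a code of $r_j$ bits;
- a streaming routine with $s$ bits of state, the *side memory*, whose transitions are arbitrary.

It then records all $n$ codes and the final state of the routine. The lengths $r_j$ are fixed in advance, and all maps are measurable.

Random projection, hashing, quantization and feature selection are all encoders. The side memory can hold sampled points, gradients or a covariance matrix. We regard random bits, such as a precomputed projection matrix, as read-only and do not count them as memory.

### 1.3 Our Contribution

Our main result is that the dimension held in memory can fall with the cube of the number of passes.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1/2]$, let $1\le m\le\kappa^2$, and put $\Lambda=\log(n\kappa/(\epsilon\delta))$. There is a compressing algorithm that, with probability at least $1-\delta$, outputs $\alpha\ge0$ such that $\sum_i\alpha_iy_ix_i$ has margin at least $(1-\epsilon)\gamma^*$. It makes*

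$$O\big(\epsilon^{-1}\Lambda^2\,(\kappa^2/m)^{1/3}\big)$$

*passes. Its encoders are linear projections to $r=O(m\Lambda^4)$ dimensions. At any time it stores $O(nr)+\mathrm{poly}(\kappa\Lambda/(\epsilon\delta))$ numbers of $O(\Lambda)$ bits.*

For example, $\tilde O(\kappa)$ numbers per point give $\tilde O(\kappa^{1/3})$ passes. Each pass computes only linear functions of the signed data matrix, so the algorithm also works when the data arrive feature by feature.

The same quantity $\kappa^2/p^3$ is a lower bound.

**Theorem 2.** *Let $1\le p\le c\kappa^{2/3}$, $n\ge\kappa^C$ and $s\le n^{0.9}$. Suppose that a $p$-pass compressing algorithm distinguishes $\gamma^*\ge B/\kappa$ from $\gamma^*\le B/\kappa^2$ with probability at least $2/3$. Then*

$$r_1+\dots+r_p\ \ge\ \frac{c\,\kappa^2\log n}{p^3}.$$

*This holds already in dimension $d=\Theta(\kappa^2\log n)$.*

The bound applies to training too, since two more passes form the normal and measure its margin. For constant $p$, the number of bits required has the same order as the Johnson–Lindenstrauss dimension.

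Theorem 1 bounds the length of the code held at one time, whereas Theorem 2 bounds the total over all passes. For fixed $\epsilon$ and $\delta$, the least code length per pass therefore lies between $\Omega(\kappa^2/p^4)$ and $\tilde O(\kappa^2/p^3)$. We do not close this factor of $p$.

The guarantee of Paul et al. depends only on the rank. For such guarantees a short argument removes all restrictions on the algorithm.

**Theorem 3.** *If $Cp\log n\le\rho\le n/C$, then every $p$-pass streaming algorithm that decides, with probability $2/3$, whether $n$ labeled points in $\mathbb R^\rho$ are separable uses $\Omega(n\rho/(p^4\log n))$ bits of memory.*

Theorem 1 is proved as foll. A proximal method solves (1) in $T$ steps whose dual gains add up to about $\kappa^2/T^2$. An average step gains $m=\kappa^2/T^3$, and it puts only $O(m)$ units of weight on points that were previously unimportant. A projection to $\tilde O(m)$ dimensions can resolve that much weight.

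The obstacle is the weight already in place, which can be $T$ times larger and reacts nonlinearly. Its reaction defines a non-Euclidean norm. The main technical step, Lemma 2, sketches this norm in a dimension that depends only polylogarithmically on the old weight.

### 1.4 Prior work

Blum [2005], Krishnan et al. [2007] and Shi et al. [2012] give margin guarantees for a single projection. Zhang et al. [2013] and Pilanci and Wainwright [2016] iterate sketches to increase accuracy. Their sketch dimension must exceed the rank or a squared Gaussian width. Theorem 1 concerns dimensions so small that the projected data need not be separable.

Clarkson, Hazan and Woodruff [2010] find a separator in $\tilde O(\kappa^2)$ passes. Karmarkar, O'Carroll and Sidford [2026] use $\tilde O(\kappa^{2/3})$ matrix–vector products, and hence that many passes. Theorem 1 recovers this pass count at $m=1$ and improves it by the factor $m^{1/3}$. We know of no earlier dimension-free algorithm that is polynomially below both $\kappa^{2/3}$ passes and $\kappa^2$ numbers per point. Assadi, Karpov and Zhang [2019] and Çekirge, Gay and Woodruff [2025] use far less memory, with a number of passes that grows with the dimension.

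The closest lower bound is due to Dagan, Kur and Shamir [2019]. They show that one pass requires $\Omega(n\kappa^2)$ bits when $n=\Theta(\kappa^2)$. Their result allows arbitrary algorithms, while Theorem 2 allows many passes and large $n$. The multi-pass lower bound of Assadi et al. is sublinear in $n$, and Kornowski and Shamir [2025] treat matrix–vector oracles.

Several ingredients are borrowed. Our outer iteration is a proximal form of the exponential multiplier method [Kort and Bertsekas 1972; Rockafellar 1976]. Charging the cost of a proximal step to its movement appears in Carmon et al. [2020] and in the work of Karmarkar et al. Refinement by constant-factor residual solutions follows Adil et al. [2019]. The chain behind Theorem 2 is Nesterov's [2004], and hiding a weak signal among many candidates follows Shamir [2014].

## 2. Random Projection Matrices

We need one known property of Gaussian matrices.

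**Lemma 1.** *Fix $p_1,\dots,p_k\in\mathbb R^d$ of norm at most one. Let $G\in\mathbb R^{d\times q}$ have independent $N(0,1/q)$ entries. With probability at least $1-\delta$, every $x=\sum_iz_ip_i$ satisfies*

$$\big|\,\|G^Tx\|-\|x\|\,\big|\le C\|z\|_1\sqrt{\log(2k/\delta)/q}.$$

*Proof.* By the matrix deviation inequality of Liaw et al. [2017], with probability $1-e^{-t^2}$ the left side is at most $C(w+t)/\sqrt q$ throughout a subset of the unit ball of Gaussian width $w$. The convex hull of the $\pm p_i$ has $w\le\sqrt{2\log 2k}$. Both sides are homogeneous in $z$. ∎

Let $\psi$ be the Huber function

$$\psi(t)=\max_{|x|\le1}\,(tx-x^2)=\min_\sigma\Big(\tfrac14(t-\sigma)^2+|\sigma|\Big).$$

It is even and convex, $|\psi'|\le1$, and $\psi'$ is $\frac12$-Lipschitz. For $\theta\ge0$,

$$\psi(\theta t)\le\max(\theta,\theta^2)\,\psi(t),\qquad \psi(t+t')\le2\psi(t)+2\psi(t'). \tag{2}$$

Let $\hat u\ge0$ be weights supported on a *sample* of rows held in memory. Let $m\ge1$ and $0<\mu\le m$. Define

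$$\hat Q(\xi)=\|\xi\|^2+\sum_i\hat u_i\,\psi(a_i^T\xi),\qquad \mathcal B=\{\hat Q\le\mu\},\qquad h(f)=\max_{\xi\in\mathcal B}f^T\xi .$$

The norm to be sketched is $h$.

Put $H=I+\frac14A^T\mathrm{diag}(\hat u)A$ and $J=1+\lfloor\log_4(1+\|\hat u\|_1)\rfloor$. For $0\le j<J$, let $\Pi_j$ project onto the eigenvectors of $H$ with eigenvalues in $[4^j,4^{j+1})$. Draw $G$ as in Lemma 1 with $q=\lceil CJ^2m\log(nJ/\delta)\rceil$. Our projection matrix is

$$R=[\,\Pi_0G,\ \dots,\ \Pi_{J-1}G\,]. \tag{3}$$

Let $\mathcal Z$ consist of the vectors in $\mathcal B$ of the form $H^{-1}A^T\omega$, with $\omega$ supported on the sample and $\|\omega\|_1\le\mu$. Define $\tilde h=\tilde h_1+\tilde h_2$ by

$$\tilde h_1(f)=\Big(\mu\sum_j4^{-j}\|G^T\Pi_jf\|^2\Big)^{1/2},\qquad \tilde h_2(f)=\max_{\xi\in\mathcal Z}\sum_j\langle G^T\Pi_jf,\ G^T\Pi_j\xi\rangle .$$

Both terms are nonnegative. The function $b\mapsto\tilde h(A^Tb)$ is convex and can be evaluated from $AR$, $R$ and the sample.

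**Lemma 2.** *With probability at least $1-\delta$, every $f=A^Tb$ with $\|b\|_1\le2\mu$ satisfies*

$$\tilde h(f)\le11\,h(f)+19\mu,\qquad h(f)\le9\,\tilde h(f)+43\mu .$$

*Proof.* Put $h_1(f)=\sqrt\mu\,\|H^{-1/2}f\|$ and $h_2(f)=\max_{\xi\in\mathcal Z}f^T\xi$. We first show that

$$\max(h_1,h_2)\le h\le h_1+h_2. \tag{4}$$

The left inequality holds because $\hat Q(\xi)\le\xi^TH\xi$ and $\mathcal Z\subseteq\mathcal B$. For the right one, write $\hat Q(\xi)=\min_\sigma F(\xi,\sigma)$, where

$$F(\xi,\sigma)=\|\xi\|^2+\sum_i\hat u_i\Big(\tfrac14(a_i^T\xi-\sigma_i)^2+|\sigma_i|\Big).$$

With $\xi_\sigma=\frac14H^{-1}A^T(\hat u\sigma)$, completing the square gives

$$F(\xi,\sigma)=F(\xi_\sigma,\sigma)+(\xi-\xi_\sigma)^TH(\xi-\xi_\sigma).$$

If $F(\xi,\sigma)\le\mu$, then $\|\hat u\sigma\|_1\le\mu$ and both terms on the right are at most $\mu$. So $\xi_\sigma\in\mathcal Z$ and $f^T(\xi-\xi_\sigma)\le h_1(f)$. This proves (4).

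For each $j$, apply Lemma 1 to the $2n$ vectors $\Pi_ja_i$ and $4^j\Pi_jH^{-1}a_i$, all of norm at most one. With probability $1-\delta$, for every $j$ the error in Lemma 1 is at most $\theta\|z\|_1$, where $\theta=1/(J\sqrt m)$. Note that $\theta\mu\le\sqrt\mu/J$.

The sum $\sum_j4^{-j}\|\Pi_jf\|^2$ lies between $\|H^{-1/2}f\|^2$ and four times that value. Each $\|\Pi_jf\|$ is preserved to within $2\theta\mu$. Hence

$$h_1-3\mu\le\tilde h_1\le2h_1+3\mu. \tag{5}$$

Now take $\xi\in\mathcal Z$ and set

$$x_\pm=\tfrac12\big(2^{-j/2}\Pi_jf\pm2^{j/2}\Pi_j\xi\big).$$

Then $\langle\Pi_jf,\Pi_j\xi\rangle=\|x_+\|^2-\|x_-\|^2$, and likewise after applying $G^T$. Since $\|\Pi_jf\|\le2^{j+1}\|H^{-1/2}f\|$ and $\|\xi\|\le\sqrt\mu$,

$$\|x_\pm\|\le2^{j/2}\big(\|H^{-1/2}f\|+\sqrt\mu\big).$$

In terms of our $2n$ vectors, $\Pi_jf$ has coefficients of $\ell_1$ norm at most $2\mu$, and $\Pi_j\xi$ has coefficients of $\ell_1$ norm at most $4^{-j}\mu$. So $x_\pm$ has coefficients of $\ell_1$ norm at most $2\mu\,2^{-j/2}$. The powers of two cancel, and

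$$\big|\,\|G^Tx_\pm\|^2-\|x_\pm\|^2\,\big|\le\frac{4(h_1+\mu)}J+\frac{4\mu}{J^2}.$$

Summing over both signs and all $j$ gives $|\tilde h_2-h_2|\le8h_1+16\mu$. Combining this with (4) and (5) proves the lemma. ∎

## 3. The margin is recovered from narrow projections

We first show that one projection suffices to improve a dual solution.

**Lemma 3.** *Let $u>0$ and $g$ be vectors in $\mathbb R^n$ held in memory, and let $0<\mu\le m$. For $z\ge-u$ put*

$$\Gamma(z)=g^Tz-\mathrm{KL}(u+z\,\|\,u)-\tfrac12\|A^Tz\|^2 .$$

*There are an absolute constant $c_0>0$ and an $O(1)$-pass procedure that either reports failure or returns $z\ge-u/2$ with $\Gamma(z)\ge c_0\mu$. If $\max\Gamma\ge\mu$, it reports failure with probability at most $2\delta$.*

*The procedure reads $\mathrm{poly}(\|u\|_1,m,1/\mu,1/\delta)$ sampled rows, one projection $AR$ of the form (3) with $\|\hat u\|_1=\|u\|_1$, and $O(1)$ products of $A$ or $A^T$ with a vector.*

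*Proof.* The procedure evaluates $\Gamma(z)$ before returning $z$, so we may assume that $E=\max\Gamma\ge\mu$. The maximizer $z^*$ has $u+z^*>0$ and zero gradient. Hence

$$E-\Gamma(z)=\mathrm{KL}(u+z\,\|\,u+z^*)+\tfrac12\|A^T(z-z^*)\|^2. \tag{6}$$

*Step 1: separating old and new weight.* Let $\varphi(z)=g^Tz-\mathrm{KL}(u+z\|u)$. It is concave and separable, and $\varphi(0)=0$. For $|x|\le1$,

$$x^2/3\le(1+x)\log(1+x)-x\le x^2. \tag{7}$$

For $|z'|\le u$ and $b\ge0$, concavity and (7) give

$$2\,\Gamma\Big(\frac{z'+b}2\Big)\ \ge\ \Gamma_0(z',b):=g^Tz'-\sum_i\frac{z_i'^2}{u_i}+\varphi(b)-\tfrac14\|A^T(z'+b)\|^2. \tag{8}$$

Put $\Psi(b)=\max_{|z'|\le u}\Gamma_0(z',b)$. Write $-\frac14\|f\|^2=\min_\xi(\|\xi\|^2-f^T\xi)$ and exchange the minimum and maximum. This yields

$$\Psi(b)=\varphi(b)+\min_\xi\big[P(\xi)-b^TA\xi\big],\qquad P(\xi)=\|\xi\|^2+\sum_iu_i\,\psi(g_i-a_i^T\xi).$$

Let $b^*$ keep the coordinates of $z^*$ with $z_i^*>u_i$ and be zero elsewhere. On these coordinates, $z_i^*-u_i\log(1+z_i^*/u_i)\ge z_i^*/4$. So (6) at $z=0$ gives $\|b^*\|_1\le4E$.

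For $0\le t\le1/3$, concavity and (7) give $\Gamma_0(t(z^*-b^*),tb^*)\ge tE$. Taking $t=\mu/(3E)$, we obtain $b_1\ge0$ with

$$\|b_1\|_1\le2\mu,\qquad\Psi(b_1)\ge\mu/3. \tag{9}$$

*Step 2: sampling the old weight.* Draw $S$ independent rows with probabilities proportional to $u$, and give each draw weight $\|u\|_1/S$. This defines $\hat u$. Let $\hat P$ be $P$ with $\hat u$ in place of $u$, and let $Q$ be $\hat Q$ with $u$ in place of $\hat u$.

Consider the functions $\hat Q-Q$ and $(\hat P-\hat P(0))-(P-P(0))$ on the ball of radius $\varrho=\|u\|_1+2m$. By symmetrization and the contraction inequality for Rademacher averages, each has expected supremum norm at most $4\varrho\|u\|_1/\sqrt S$.

Put $\beta=c_1\mu/(4+\|u\|_1)$ for a small constant $c_1$. For polynomial $S$, both suprema are at most $\beta/2$ with probability $1-\delta$. Assume this event and that of Lemma 2. Then

$$\{Q\le\mu/2\}\subseteq\mathcal B\subseteq\{Q\le3\mu/2\}. \tag{10}$$

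For $\|f\|\le2m$, the minimizers of $P(\xi)-f^T\xi$ and $\hat P(\xi)-f^T\xi$ lie in the ball, because $|\psi'|\le1$. So the sample lets us minimize $P(\xi)-f^T\xi$ to within $\beta$.

Compute such a minimizer $\xi_0$ for $f=0$, and compute $A\xi_0$. If $P(\xi_0)\ge\mu/6$, then $\Psi(0)\ge\mu/6-\beta$; set $b'=0$ and go to Step 5. Otherwise continue.

*Step 3: finding the new weight.* Put $\varphi_0(b)=\varphi(b)-b^TA\xi_0$. Then

$$\Psi(b)=\varphi_0(b)+\min_\xi\big[P(\xi_0+\xi)-b^TA\xi\big]. \tag{11}$$

By (2) and the choice of $\xi_0$,

$$\tfrac14Q(\xi)-\beta\ \le\ P(\xi_0+\xi)\ \le\ 2P(\xi_0)+2Q(\xi). \tag{12}$$

Taking $\xi=0$ in (11) and using (9) gives $\varphi_0(b_1)\ge\mu/6$. Taking $\xi\in\mathcal B$ and using (10) and (12) gives

$$h(A^Tb_1)\le\varphi_0(b_1)+3\mu\le19\,\varphi_0(b_1).$$

Scale $b_1$ by $\mu/(6\varphi_0(b_1))\le1$. The resulting vector $b$ has $h(A^Tb)\le4\mu$. By concavity and Lemma 2, it satisfies

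$$b\ge0,\qquad\|b\|_1\le2\mu,\qquad\varphi_0(b)\ge\mu/6,\qquad\tilde h(A^Tb)\le63\mu. \tag{13}$$

This convex system is therefore feasible. It involves only the projected data and quantities in memory. The procedure takes any solution $b$.

*Step 4: every solution is useful.* By Lemma 2, $h(A^Tb)\le K\mu$ with $K=610$. Rescaling $\xi$ and using (2) and (10) gives

$$b^TA\xi\le K\sqrt{2\mu Q(\xi)}+2KQ(\xi)\qquad\text{for all }\xi .$$

Put $b'=tb$ with $t=1/(48K^2)$. By (11) and (12),

$$\Psi(b')\ge\frac{t\mu}6-\beta+\min_{x\ge0}\Big(\frac x8-tK\sqrt{2\mu x}\Big)=\frac{t\mu}6-\beta-4t^2K^2\mu=\frac{\mu}{576K^2}-\beta .$$

*Step 5: updating the old weight.* Compute $f=A^Tb'$ and a point $\xi_1$ that minimizes $P(\xi)-f^T\xi$ to within $\beta$. Set $z_i'=u_i\psi'(g_i-a_i^T\xi_1)$. Substitution gives

$$\Gamma_0(z',b')=\varphi(b')+P(\xi_1)-f^T\xi_1-\tfrac14\|\nabla P(\xi_1)-f\|^2 .$$

The gradient of $P$ is $(2+\|u\|_1/2)$-Lipschitz, so the squared norm is at most $(4+\|u\|_1)\beta=c_1\mu$. Thus $\Gamma_0(z',b')\ge\Psi(b')-c_1\mu/4$. For small $c_1$, inequality (8) shows that $z=(z'+b')/2$ has the required properties. ∎

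We now define the outer iteration. Set

$$L=\log\frac{2n\kappa^2}{\epsilon},\qquad T=\Big\lceil\frac L\epsilon\Big(\frac{\kappa^2}m\Big)^{1/3}\Big\rceil,\qquad\tau=\frac L{\epsilon T}\le1,\qquad\lambda=\frac1{\epsilon T}\le\frac12 .$$

Start from $v_0=0$ and $u_0=(\tau^2/n)\mathbf 1$. With $v_t^-=(1-\lambda)v_{t-1}$, step $t$ must produce $u_t\in\mathbb R^n$ and $v_t\in\mathbb R^d$ such that

$$u_t=u_{t-1}\exp(\tau\mathbf 1-Av_t),\qquad v_t=v_t^-+A^Tu_t+\zeta_t,\qquad\|\zeta_t\|^2\le\lambda\tau^2/T. \tag{14}$$

An exact step, with $\zeta_t=0$, is given by the maximizer of

$$D_t(u)=\tau\|u\|_1-\mathrm{KL}(u\,\|\,u_{t-1})-\tfrac12\|v_t^-+A^Tu\|^2,\qquad u\ge0.$$

Let $E_t=\max D_t-D_t(u_{t-1})$ be the gain available in step $t$.

**Lemma 4.** *For every sequence satisfying (14) for $t=1,\dots,T$, the average $\bar v=\frac1T\sum_tv_t$ has margin at least $(1-3\epsilon)\gamma^*$, and $A\bar v\ge(1-\epsilon)\tau\mathbf 1$. Moreover, $\|u_t\|_1\le2mT$ for all $t$, and $\sum_tE_t=O(mT)$.*

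*Proof.* Let $v^*=\tau w^*$ and $W=\|v^*\|^2$. Then $\tau^2\le W\le\tau^2\kappa^2\le\epsilon mT$. By (14),

$$(1-\lambda)(v_t-v_{t-1})=-\lambda v_t+A^Tu_t+\zeta_t .$$

Take the inner product with $v_t-v^*$. Since $Av^*\ge\tau\mathbf 1$,

$$u_t^TA(v_t-v^*)\le\sum_iu_{t,i}\log\frac{u_{t-1,i}}{u_{t,i}}\le\|u_{t-1}\|_1-\|u_t\|_1 .$$

The remaining terms satisfy

$$\langle\zeta_t-\lambda v_t,\ v_t-v^*\rangle\le\frac\lambda2\big(W-\|v_t\|^2\big)+\frac{\|\zeta_t\|^2}{2\lambda}.$$

Summing over the first $k$ steps gives

$$\|u_k\|_1+\frac{1-\lambda}2\Big(\|v_k-v^*\|^2+\sum_{t\le k}\|v_t-v_{t-1}\|^2\Big)+\frac\lambda2\sum_{t\le k}\|v_t\|^2\ \le\ \Big(2+\frac1{2\epsilon}\Big)W. \tag{15}$$

In particular, $\|u_k\|_1\le2W/\epsilon\le2mT$ and $\|\bar v\|^2\le(1+4\epsilon)W$. Also,

$$\frac{\tau^2}n\,e^{T(\tau-a_i^T\bar v)}=u_{T,i}\le\frac{2\tau^2\kappa^2}\epsilon,$$

so $a_i^T\bar v\ge\tau-L/T=(1-\epsilon)\tau$. The margin bound follows.

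For the gains, put $f_t=A^Tu_t$ and $e_t=v_t-v_t^-=f_t+\zeta_t$. In $D_t$, use $-\frac12\|x\|^2\le\frac12\|v_t\|^2-v_t^Tx$ and then maximize over $u$. This gives

$$\max D_t\le\|u_t\|_1-\|u_{t-1}\|_1+\tfrac12\|e_t\|^2-\tfrac12\|v_t^-\|^2 .$$

Since $D_t(u_{t-1})\ge-\frac12\|v_t^-+f_{t-1}\|^2$,

$$E_t\le\|u_t\|_1-\|u_{t-1}\|_1+\tfrac12\|e_t\|^2+\tfrac12\|f_{t-1}\|^2+(1-\lambda)\,v_{t-1}^Tf_{t-1}.$$

We have $e_t=(v_t-v_{t-1})+\lambda v_{t-1}$ and $\|f_0\|^2\le\tau^4\le W$. So (15) bounds $\sum\|e_t\|^2$ and $\sum\|f_t\|^2$ by $O(W/\epsilon)$. Finally,

$$v_t^Tf_t=\tfrac12\big(\|v_t\|^2-(1-\lambda)^2\|v_{t-1}\|^2+\|e_t\|^2\big)-v_t^T\zeta_t .$$

Telescoping and (15) bound the sum of these terms above by $O(W/\epsilon)$ too. Hence $\sum_tE_t=O(W/\epsilon)=O(mT)$. ∎

*Proof (of Theorem 1).* Any initial segment of (14) can be continued by exact steps, so the bounds of Lemma 4 are available at every step.

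*One step.* Start from $u=u_{t-1}$ and $\mu=m$. With $g=\nabla D_t(u)$, which takes $O(1)$ passes to compute, we have $D_t(u+z)-D_t(u)=\Gamma(z)$. Call Lemma 3. On success replace $u$ by $u+z$, and on failure halve $\mu$. Stop after a failure at a level $\mu\le\eta$, where

$$\sqrt{2\eta}\,(1+4mT)=\tau\sqrt{\lambda/T}.$$

Suppose that no call fails wrongly. Then $u$ maximizes $D_t$ to within $\eta$. Set $v_t=v_t^-+A^Tu$, and define $u_t$ by the first equation of (14).

Let $(u^\circ,v^\circ)$ be the exact step. By (6), $\|v_t-v^\circ\|\le\sqrt{2\eta}$. Thus $u_t$ and $u^\circ$ agree entrywise up to a factor $e^{\pm\sqrt{2\eta}}$, and

$$\|\zeta_t\|=\|A^T(u-u_t)\|\le\sqrt{2\eta}\,(1+2\|u^\circ\|_1)\le\tau\sqrt{\lambda/T}.$$

So (14) holds. We maintain $v_t=A^T\alpha_t$ through $\alpha_t=(1-\lambda)\alpha_{t-1}+u$, with $\alpha_0=0$. The output $\alpha$ is the average of the $\alpha_t$.

*Cost.* Step $t$ has at most $E_t/(c_0m)$ successes at level $m$ and at most $2/c_0$ at each lower level. There are $O(\Lambda)$ levels. By Lemma 4, the total number of calls, and hence of passes, is $O(T\Lambda)$. We give each call failure probability $c\delta/(T\Lambda)$, and halt if the stated budgets are exceeded.

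During step $t$, (6) gives $\mathrm{KL}(u\|u^\circ)\le E_t$. Hence $\|u\|_1\le2\|u^\circ\|_1+E_t=O(mT)$. Therefore $J=O(\Lambda)$, the matrix (3) has $O(m\Lambda^4)$ columns, and the sample has polynomial size. The projected data and the sample are discarded after each call. Only $O(1)$ vectors of length $n$ or $d$ are retained.

*The dimension $d$.* Compose all operations with one fixed Gaussian projection to $O(\beta_0^{-2}\log(n/\delta))$ dimensions, slightly rescaled to keep norms at most one. With probability $1-c\delta$, it changes every entry of $AA^T$ by at most $\beta_0$.

The number $(\gamma^*/B)^2$ is the minimum of $\pi^TAA^T\pi$ over probability vectors $\pi$, so it changes by at most $\beta_0$. The output has $\|\alpha\|_1=O(mT^2)$, independently of $d$. Its margin is determined by $\min_i(AA^T\alpha)_i\ge\tau/2$ and $\alpha^TAA^T\alpha\ge\tau^2/4$. These change by at most $\beta_0\|\alpha\|_1$ and $\beta_0\|\alpha\|_1^2$.

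An inverse polynomial $\beta_0$ therefore transfers the guarantee to the original data, after adjusting $\epsilon$ and $\kappa$ by constant factors.

*Precision.* Let $\mathsf P$ be a polynomial in $\kappa\Lambda/(\epsilon\delta)$ that bounds the reduced dimension, the number of passes, all inverse tolerances and all the norms above. It can also be taken to bound every $|\log u_i|$ and $|g_i|$, because an inner update at most halves $u_i$.

Round the reduced data and all stored numbers to $O(\Lambda)$ bits, storing $u$ by its logarithm. Per-point quantities enter our inequalities only through exponents and through sums of total weight $\mathsf P^{O(1)}$. The errors can thus be made smaller than any fixed power of $1/\mathsf P$, which affects only the constants.

For the same reason, (13) and the other convex programs are needed only to inverse polynomial accuracy. The subgradient method solves them within the stated space. ∎

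## 4. Shorter codes do not determine the margin

The hard data sets contain a chain of hidden directions. Each link appears as a slight shift in a few points, and these points are hard to recognize until the previous link is known.

Put

$$T=p+1,\qquad\vartheta=\frac{12\,T^{3/2}}\kappa,\qquad k=\lceil C\kappa^2\log n\rceil,\qquad M=\lceil\kappa^4\rceil,\qquad N=\Big\lfloor\frac{n-1}{TM}\Big\rfloor .$$

The assumption on $p$ ensures that $2\vartheta^2\le0.01$. Let $\nu$ be the standard Gaussian measure on $\mathbb R^k$. Draw $\xi_0,\dots,\xi_{T-1}$ independently from $\nu$, and set $\xi_T=0$.

The stream lists *layers* $T,T-1,\dots,1$, in this order. Each layer consists of $M$ consecutive *groups* of $N$ points. Every such point has the form $(\vartheta/T,\ g/\sqrt k)$ with an independent $g\sim\nu$. A last group contains copies of the *anchor* $(-1,\ \xi_0/\sqrt k)$. All labels are $+1$; other labels can be obtained by negating points.

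To *plant* layer $t$, choose one uniformly random position in each of its groups and redraw its $g$ as

$$\vartheta(\xi_t-\xi_{t-1})+\sqrt{1-\vartheta_t^2}\;g',\qquad g'\sim\nu .$$

Here $\vartheta_t=\sqrt2\,\vartheta$ for $t<T$, and $\vartheta_T=\vartheta$. The shift equals $\vartheta_t\eta_t$ for a vector $\eta_t$ with law $\nu$. Let $\mathcal D_t$ be the distribution in which exactly the layers $1,\dots,t$ are planted. We take $B=2$.

**Lemma 5.** *Under each of $\mathcal D_{T-1}$ and $\mathcal D_T$, with probability at least $0.99$, all points have norm at most $B$ and, respectively, $\gamma^*\ge B/\kappa$ and $\gamma^*\le B/\kappa^2$.*

*Proof.* Every $g$ has marginal law $\nu$, so Gaussian tail bounds give the norm bound. The estimates below likewise hold with high probability.

Under $\mathcal D_{T-1}$, put $\Xi=\sum_{t<T}\xi_t$ and $w=(1,2\Xi/\sqrt k)$. Then $\|w\|\le3\sqrt T$, and the anchor has inner product at least $1/2$ with $w$.

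Given the planted positions, every $g$ is jointly Gaussian with $\Xi$ and uncorrelated with it, and hence independent of it. By the choice of $k$, all $g$ satisfy

$$|2g^T\Xi/k|=O\big(\sqrt{T\log n/k}\big)\le\vartheta/(2T).$$

The margin of $w$ is therefore at least $\vartheta/(6T^{3/2})=B/\kappa$.

Under $\mathcal D_T$, give the anchor weight $\vartheta$ and each planted point weight $1/M$. In the weighted sum the first coordinates cancel, and so do the $\xi_t$. What remains is Gaussian noise of norm at most $2\sqrt{T/M}$. The total weight exceeds $T$, so $\gamma^*\le2/\sqrt M\le B/\kappa^2$. ∎

Fix a deterministic compressing algorithm and let $r=\sum_jr_j$. Its *transcript* at a group boundary lists all codes so far and the side states at all group boundaries so far. The side states take at most $S=p(TM+1)\max(s,1)$ bits.

The inputs that produce a given transcript form a product over the groups. For a group whose factor is $\mathcal E\subseteq(\mathbb R^k)^N$, let $f_i$ be the density, with respect to $\nu$, of coordinate $i$ under $\nu^{\otimes N}$ conditioned on $\mathcal E$. Put $\bar f=\frac1N\sum_if_i$.

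Let $U_tf(\eta)=\mathbb E f(\vartheta_t\eta+\sqrt{1-\vartheta_t^2}\,g')$ be the Gaussian noise operator. Given all the $\xi_t$, planting a group of layer $t$ multiplies the probability of the transcript by exactly $U_t\bar f(\eta_t)$. Norms of functions below refer to $\nu$.

**Lemma 6.** *Suppose that $S\le N$, that the points are independent, and that a given group is unplanted. Put $K=(2^rn)^{2\vartheta^2}$. At every fixed group boundary and for every $t$,*

$$\mathbb E\,\|U_t\bar f-1\|_1\le\varepsilon_1:=CK\sqrt{pS/N}.$$

*Proof.* *Runs with fixed side states.* For each possible list $\sigma$ of side states, consider the run in which the algorithm records the states in $\sigma$ instead of the true ones. Reveal its codes one at a time. Given the codes, the points remain independent, each restricted to the cell of values consistent with its own codes. For position $i$ of our group, call the cell $C_i$ and put $\phi_i=\mathbf 1_{C_i}/\nu(C_i)$.

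If point $i$ has emitted $\ell$ bits, put $Y_i=2^{-\ell}/\nu(C_i)$. This is a nonnegative supermartingale that starts at one. Call $i$ *lost* once $Y_i>n$, and freeze $Y_i$ at that time. Only one factor of $\prod_i(1+Y_i/n)$ changes at each step, so the product is also a supermartingale. The number $X$ of lost positions therefore satisfies $\mathbb E\,2^X\le(1+1/n)^N\le e$. There are at most $2^S$ lists, so

$$\mathbb E\max_\sigma X\le S+2. \tag{16}$$

Let $\chi_i=U_t\phi_i$ if $i$ is not lost, and $\chi_i=0$ otherwise. Nelson's [1973] hypercontractive inequality states that $\|U_tf\|_2\le\|f\|_{1+\vartheta_t^2}$. A position that is not lost has $\nu(C_i)\ge2^{-r}/n$, so $\|\chi_i\|_2\le K$ always.

The densities $\phi_i$ are martingales, and setting $\chi_i$ to zero only decreases it. Consequently,

$$\sum_i\chi_i=N+Z-\Delta,$$

where $\Delta\ge0$ pointwise and $Z$ is an $L^2(\nu)$-valued martingale starting at zero. It has at most $pN$ increments, each of norm at most $2K$.

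Integrating this identity gives $\|\Delta\|_1\le X+\|Z\|_2$. Restoring the lost terms gives

$$\Big\|\sum_iU_t\phi_i-N\Big\|_1\le2\|Z\|_2+2X. \tag{17}$$

By Pinelis [1994, Theorem 3.5], a Hilbert-space martingale whose increment bounds have squares summing to $b^2$ exceeds $x$ in norm with probability at most $2e^{-x^2/(2b^2)}$. Here $b^2=4K^2pN$. A union bound over $\sigma$ gives

$$\mathbb E\max_\sigma\|Z\|_2=O\big(K\sqrt{pNS}\big). \tag{18}$$

*The true run.* The true run is the run for the true list $\sigma$, so (16)–(18) apply to its cells.

Given the true transcript, the data have the product law on the cells, conditioned on the event that the side states equal $\sigma$. Let $\omega$ be the probability of this event under the product law. Summing over codes and lists gives $\mathbb E[1/\omega]\le2^S$, and hence $\mathbb E\log(1/\omega)\le S$.

The conditioned law has relative entropy $\log(1/\omega)$ with respect to the product law. This bounds the sum of the relative entropies of its marginals. By Pinsker's inequality,

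$$\mathbb E\,\frac1N\sum_i\|f_i-\phi_i\|_1\le\sqrt{2S/N}.$$

Since $U_t$ is an $L^1$ contraction, combining this with (16)–(18) proves the lemma. ∎

*Proof (of Theorem 2).* Suppose that $2\vartheta^2r\le0.01\log_2n$, so that $K\le n^{0.02}$. By Lemma 5, we can fix the random bits so that the algorithm's acceptance probabilities under $\mathcal D_{T-1}$ and $\mathcal D_T$ differ by at least $0.3$.

Let $\pi_t$ be the transcript in pass $t$ just before layer $t$ is read. Thus $\pi_T$ is the complete transcript of the $p$ passes. Write $\xi=(\xi_0,\dots,\xi_{T-1})$. Let $d_t$ be the total variation distance between the laws of $(\pi_t,\xi)$ under $\mathcal D_t$ and $\mathcal D_{t-1}$. Then $d_1=0$.

Given $\xi$, the groups are independent. So for $t\ge2$,

$$d_t=\mathbb E_{\mathcal D_{t-1}}(1-\ell_t)_+,\qquad \ell_t=\prod_{\text{groups of layer }t}U_t\bar f(\eta_t).$$

Layer $t$ was last read in pass $t-1$, before layer $t-1$. Hence $\ell_t$ is a function of $(\pi_{t-1},\xi)$. As $(1-\ell_t)_+$ takes values in $[0,1]$,

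$$d_t\le d_{t-1}+\mathbb E_{\mathcal D_{t-2}}(1-\ell_t)_+ .$$

Under $\mathcal D_{t-2}$, the data do not depend on $\xi_{t-1}$ or $\xi_t$. So $\eta_t$ has law $\nu$ and is independent of the transcript. Lemma 6 applies after conditioning on $\xi_0,\dots,\xi_{t-2}$ and on the planted positions. Since $(1-\prod x_i)_+\le\sum(1-x_i)_+$ for $x_i\ge0$, the last expectation is at most $M\varepsilon_1$.

Using $TM=O(\kappa^5)$, $p\le\kappa$ and $s\le n^{0.9}$, we obtain

$$d_T\le TM\varepsilon_1=O(\kappa^{11}n^{-0.03}).$$

For $n\ge\kappa^C$, the condition $S\le N$ holds and this bound is below $0.3$, a contradiction. Therefore $r>\log_2n/(200\vartheta^2)=\Omega(\kappa^2\log n/p^3)$. ∎

*Proof (of Theorem 3).* In $k$-step pointer chasing, Alice and Bob each hold a map of $[P]$ to itself. They apply their maps alternately to a fixed pointer, Alice first, and must output the parity of the $k$-th result. Mao, Yang and Zhang [2024, Corollary 1.3] prove that $(k-1)$-round protocols with error at most $1/3$, in which Alice speaks first, need $\Omega(P/k)$ bits. Take $k=2p+1$.

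Write a pointer as a pair $(i,j)$ of binary strings of lengths $\ell_1$ and $\ell_2$, whose last bit is its parity. Let $F_t$ be the map used in step $t$.

Introduce variables $x_t=(x_t',x_t'')\in[0,1]^{\ell_1+\ell_2}$ and probability vectors $q_t$ indexed by $j$. Fix $x_0$ to the initial pointer and the last bit of $x_k$ to zero. For every $t,i,j$ and every bit position $l$, impose

$$q_{t,j}\ge1-\|x_{t-1}''-j\|_1,\qquad\Big|x_{t,l}-\sum_{j'}F_t(i,j')_l\,q_{t,j'}\Big|\le\|x_{t-1}'-i\|_1 .$$

On the cube, the distance to a vertex is an affine function. So these are linear inequalities, and each is known to at least one player.

By induction they force $x_t$ to be the true pointer. Conversely, the true pointers satisfy the displayed inequalities, since the last right side is at least one for every other $i$. Thus the system is feasible exactly when the final pointer is even.

Turn each inequality $a^Tx+a_0\ge0$ into the positively labeled point $(a,a_0+\delta_0)$, and add the point $(0,1)$. There are finitely many possible systems. For a small enough fixed $\delta_0>0$, the points are therefore separable exactly when the system is feasible.

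The choices $2^{\ell_1}=\Theta(n/(k\log n))$ and $2^{\ell_2}=\Theta(\rho/k)$ give at most $n$ points in at most $\rho$ dimensions. A $p$-pass algorithm with $S$ bits of memory yields a $2p$-round protocol with $O(pS)$ bits. Hence $pS=\Omega(n\rho/(k^3\log n))$. ∎

## 5. Conclusions and open problems

With a polylogarithmic number of passes, no point-by-point encoding of a large training set is much shorter than a random projection. With $p$ passes, projections aligned with a small weighted sample reduce the dimension held in memory by a factor of about $p^3$.

The main open problem is the factor $p$ between Theorems 1 and 2. Our lower bound lets the algorithm keep all its old codes, whereas our algorithm discards them. We expect $\kappa^2/p^3$ to be the true memory requirement, but we have not proved it. It is also open whether Theorem 2 extends, as Theorem 3 does, to algorithms that encode many points jointly.

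We treated only the hard margin and did not optimize the dependence on $\epsilon$. We report no experiments, and the constants in Lemma 3 would have to be reduced before the method is practical.
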